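# Minority Game: counting the states of the period-two dynamics with an ice model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caridi and Ceva used the period-two dynamics of the crowded minority game to reduce its state space to $3^H H$ microstates, where $H=2^m$ and $m$ is the memory. We determine how much further this reduction can go, assuming real histories, zero initial scores and strict period-two dynamics. The reachable microstates whose current history is the initial one are in bijection with the ice (six-vertex) configurations of the de Bruijn graph that satisfy one local condition. The total number of reachable microstates is $W^{(1+o(1))H}$ as $m\to\infty$, where $\ln W$ is the residual entropy of ice on the lamplighter graph. We prove that $1.509<W<1.566$. No hidden Markov model with fewer than $W^H/2$ states generates exactly the same sequences of minority sides. For fixed memory and any fixed number $s\ge2$ of strategies per agent, the original game has exactly these states and sequences with probability tending to one as the number of agents grows.

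## I. Introduction

In the minority game (MG) of Challet and Zhang [1], an odd number $N$ of agents repeatedly choose side 0 or side 1, and the less popular side wins. The last $m$ winning sides form the *history*, which takes $H=2^m$ values. A *strategy* predicts a side for each history, and earns a point whenever it is right. Each agent receives $s$ independent, uniformly random strategies, all starting with zero points. She follows the one with most points, breaking ties at random at each step.

When $N$ is large compared with $H$, Manuca et al. [2] observed a *period-two dynamics* (PTD): each even occurrence of a history is followed by the side opposite to the one that followed its previous occurrence. Caridi and Ceva [3] built a calculation of the fluctuations on this rule. Let $a(k)$ be the number of times that history $k$ has been followed by 1, minus the number of times that it has been followed by 0. Their *microstate* is the vector $\vec a$ together with the current history. Strict PTD says exactly that $|a(k)|\le1$ at all times. This leaves $3^HH$ microstates, over which they average uniformly. They note that this weighting is only approximate, since successive histories overlap.

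Acosta et al. [4] later proved that PTD is strict in the game that contains every pair of strategies. Histories move on a de Bruijn graph [5], whose Eulerian circuits appear as attractors of a deterministic version of the game [6]. Wawrzyniak and Wiślicki [7] listed the 12 states that occur for $m=1$, and reported that they had found no relation between $m$ and the number of states. The present work gives such a relation, and shows that no exact Markov description can lower the resulting growth rate.

Fix an initial history $k_*$. A *run* is a finite sequence of minority sides, starting from $k_*$ and $\vec a=0$, along which $|a(k)|\le1$ always holds for every $k$. A microstate is *available* if some run ends in it. Let $\Omega$ be the number of available microstates.

The de Bruijn graph $B_m$ has the $H$ histories as vertices. Its $2H$ edges are the words of length $m+1$, each directed from its prefix to its suffix. Thus $v0,v1$ leave $v$, the edges $0v,1v$ enter $v$, and a run is a walk from $k_*$.

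A set $F$ of edges is *balanced* if, at every vertex, as many edges of $F$ enter as leave. Reversing the edges of a balanced set gives an orientation with two arrows in and two out at every vertex. This is the ice rule [8], and every such orientation arises from exactly one $F$ (a loop has two orientations). We write $Z_m$ for the number of balanced sets.

Our main result is that, for every $m\ge1$ and every $k_*$,

$$
\tfrac12 W^H\;\le\;\tfrac12 Z_m\;\le\;\Omega\;\le\;e^{Cm^2}Z_m , \tag{1}
$$

where $C$ is an absolute constant, $W=\lim_{m\to\infty} Z_m^{1/H}$, and

$$
1.509<\frac{\sqrt{82}}{6}\le W\le 6^{1/4}<1.566 . \tag{2}
$$

In Sec. II we construct the bijection between microstates and ice configurations. In Sec. III we derive Eq. (1) and the lower bound for hidden Markov models. Sec. IV contains the conclusions. The estimates that concern only the ice model, including Eq. (2), are in the Appendix.

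## II. The available states

We first check that runs describe the original game. The argument is a version, for general $s$, of the count of decided and undecided agents in Refs. [3, 4].

**Proposition.** *Fix $m\ge1$ and $s\ge2$. With probability tending to one over the assignment of strategies as $N\to\infty$, the finite sequences of minority sides that the game can produce are exactly the runs.*

*Proof.* Fix a microstate with all $|a(k')|\le1$ and current history $k$. Up to a common constant, the score of a strategy is the number of histories $k'$ with $a(k')\neq0$ at which it predicts the side favored by $a(k')$. Let $y$ be the part of this score that comes from histories other than $k$.

For a given agent, let $Y_b$ be the largest $y$ among her strategies that predict $b$ at $k$, or $-\infty$ if there is none. The pair $(Y_0,Y_1)$ is exchangeable. Since $s\ge2$, the event $Y_0=Y_1$ has positive probability.

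If $a(k)=1$, the agent certainly chooses 1 whenever $Y_1\ge Y_0$, which has probability greater than $1/2$. By the law of large numbers these agents form a majority, so side 0 wins. The case $a(k)=-1$ is symmetric.

If $a(k)=0$, the numbers of agents who are decided for 0 and for 1 differ by $o(N)$. A positive fraction, those with $Y_0=Y_1$, are undecided. Hence both outcomes are possible.

There are finitely many microstates to consider, so these conclusions hold for all of them at once with probability tending to one. ∎

For a run of $t$ steps, let $f(e)$ be the number of times that edge $e$ has been used. Then $a(v)=f(v1)-f(v0)$. Put $\mathrm{out}(v)=f(v0)+f(v1)$ and $\mathrm{in}(v)=f(0v)+f(1v)$. If the run ends at $k$, then

$$
\mathrm{out}(v)-\mathrm{in}(v)=\mathbf 1[v=k_*]-\mathbf 1[v=k]. \tag{3}
$$

Call a vertex *regular* if the two values of $f$ on its entering edges are, in some order, the two values on its leaving edges. Call an edge *high* if its value is at least that of the other edge leaving the same vertex.

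**Lemma.** *For a run of $t$ steps ending at $k$:*

(i) *$|f(e)-t/(2H)|\le m+\frac12$ for every edge $e$.*

(ii) *At most $2m+1$ vertices other than $k$ fail to be regular. If $k=k_*$, every vertex is regular.*

(iii) *From every vertex there is a directed path of high edges to $k$.*

*Proof.* (i) An edge leaving $u$ has value within $1/2$ of $\mathrm{out}(u)/2$. By Eq. (3), $\mathrm{out}(v)$ is therefore within 2 of the average of $\mathrm{out}$ over the two predecessors of $v$. Going back $m$ steps from $v$ reaches every vertex in exactly one way. Iterating gives $|\mathrm{out}(v)-t/H|\le2m$, which implies (i).

(ii) For an integer $j$, let $\Delta_j(v)$ be the outflow minus the inflow of the truncated function $\min(f,j)$ at $v$. The two outgoing values of $f$ are integers that differ by at most one, so this outflow equals $\min(\mathrm{out}(v),2j)$. The inflow is at most $\min(\mathrm{in}(v),2j)$. By Eq. (3),

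$$
\Delta_j(v)\ge0\quad(v\ne k),\qquad \Delta_j(k)\ge-1 .
$$

These integers sum to zero. Hence at most one $v\neq k$ has $\Delta_j(v)\ne0$. If $k=k_*$, then also $\Delta_j(k)\ge0$, and $\Delta_j$ vanishes everywhere.

Now $\Delta_j(v)-\Delta_{j-1}(v)$ is the number of edges with $f\ge j$ that leave $v$, minus the number that enter it. So $v$ is regular if $\Delta_j(v)=0$ for all $j$. We have $\Delta_j=0$ for $j\le\min f$, and $\Delta_j$ does not depend on $j$ for $j\ge\max f$. By (i), at most $2m+1$ values of $j$ need to be considered.

(iii) We use last exits, as in the classical enumeration of Eulerian circuits [9]. The last edge by which the run left a vertex is high, since otherwise the two counts differed by two just before that step. For a visited vertex other than $k$, this edge leads to a vertex whose last visit is later. Following last exits therefore leads to $k$. At an unvisited vertex both leaving edges are high, so we may follow any path towards $k$ until it meets a visited vertex. ∎

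The Lemma allows the counts to be recovered from their parities. Color each edge by the parity of $f$. Suppose that $e$ enters a regular vertex and $e'$ leaves it. The four values at that vertex lie in a set of two consecutive integers, so

$$
f(e')-f(e)\le \mathbf 1[e,e'\text{ have different colors}],\quad\text{with equality if }e'\text{ is high}. \tag{4}
$$

Let $F$ be a balanced set that contains an edge leaving $k_*$. Regard $F$ and its complement as two colors. Define $\delta_F(e)$ as the least number of color changes along a directed walk whose first edge is $e$ and whose last edge belongs to $F$ and leaves $k_*$.

**Theorem 1.** *The formula*

$$
a(v)=\delta_F(v0)-\delta_F(v1) \tag{5}
$$

*is a bijection from the balanced sets $F$ that contain an edge leaving $k_*$ onto the available microstates with current history $k_*$.*

*Proof.* Take a run ending at $k_*$, and put

$$
h=\max\{f(k_*0),f(k_*1)\},\qquad F=\{e: f(e)\equiv h \bmod 2\}.
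$$

Every vertex is regular, so $F$ is balanced. It contains an edge leaving $k_*$, and every such edge of $F$ has value $h$.

*The microstate determines $F$.* Suppose two runs end at $k_*$ with the same $\vec a$. The difference of their counts takes a single value $g(v)$ on the two edges leaving $v$. By Eq. (3), $g(v)$ is the average of $g$ over the predecessors of $v$. Since $B_m$ is strongly connected, the maximum principle shows that $g$ is constant. Adding a constant to $f$ does not change $F$.

*The set $F$ determines the microstate.* Summing Eq. (4) along any walk in the definition of $\delta_F(e)$ gives $h-f(e)\le\delta_F(e)$. By (iii), there is such a walk in which all edges after $e$ are high, and along it Eq. (4) is an equality. Hence $f=h-\delta_F$, which gives Eq. (5).

*Every $F$ occurs.* Both $F$ and its complement are balanced. Each connected component of either set therefore has an Eulerian circuit, and $\delta_F$ is constant on it. At a vertex where both colors are present, each color has an entering edge and a leaving edge. The two values of $\delta_F$ at such a vertex thus differ by at most one.

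Let $G_j=\{e:\delta_F(e)\le j\}$. This set is a union of such components, so it is balanced. It is connected and touches $k_*$, because an optimal walk from one of its edges stays inside it. With $D=\max\delta_F$, traverse Eulerian circuits of $G_D,G_{D-1},\dots,G_0$ in this order, each starting at $k_*$.

Consider the circuit of $G_j$, which is preceded by $c=D-j$ circuits. Each edge that it uses goes from count $c$ to count $c+1$. The other edge leaving the same vertex lies in $G_{j+1}$, and hence in all earlier circuits, so its count is $c$ or $c+1$. Thus $|a|\le1$ throughout, and the walk is a run.

Its final counts are $f=D+1-\delta_F$, with $h=D+1$. Since $\delta_F$ is even exactly on $F$, the set associated with this run is $F$. ∎

A balanced set and its complement cannot both avoid $k_*$. Theorem 1 therefore gives at least $Z_m/2$ microstates. If $k_*=0\cdots0$, the loop at $k_*$ may be included or omitted freely, and the number is exactly $3Z_m/4$. For $m=1$ we have $Z_1=8$, and recover the six states with this history in the table of Ref. [7].

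The bijection also respects the variable $n=\sum_k|a(k)|$ by which Caridi and Ceva group their microstates. It is the number of vertices at which both colors are present. For current history $k_*$, the number of available microstates with a given $n$ is thus between one half and all of the number of ice configurations with that $n$.

## III. The number of states

We now allow an arbitrary current history. The parities may then violate the ice rule, but only at a few vertices. For a set $S$ of vertices, let $Z_m(S)$ be the number of edge sets that are balanced at every vertex outside $S$. The Appendix shows that

$$
Z_m(S)\le(8/3)^{|S|}Z_m . \tag{6}
$$

It also shows that $Z_{m+1}\le Z_m^2$. Hence $Z_m^{1/H}$ is non-increasing, its limit $W$ exists, and $Z_m\ge W^H$.

**Theorem 2.** *Equation (1) holds for every $m\ge1$ and every initial history. In particular $\Omega=W^{(1+o(1))H}$ as $m\to\infty$.*

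*Proof.* The lower bounds have already been obtained. For the upper bound, choose a run ending in a given microstate, with current history $k$. Subtract $\min f$ from $f$. This leaves $\vec a$ unchanged, and by (i) the values now lie in $\{0,\dots,2m+1\}$. Let $S$ consist of $k$ and the vertices that are not regular. By (ii), $|S|\le2m+2$.

Record $k$, the set $S$, the values of $f$ on the edges entering $S$, and the set of edges where $f$ is odd. This last set is balanced outside $S$.

These data determine $f$. Consider the directed walks $e=e_0,e_1,\dots,e_r$ in which $e_r$ is the first edge that ends in $S$. By Eq. (4),

$$
f(e)\ge f(e_r)-(\text{number of color changes along the walk}).
$$

By (iii) there is such a walk with $e_1,\dots,e_r$ high, and for it equality holds. So $f(e)$ is the maximum of the right-hand side, which involves only recorded data.

Counting the possible records with Eq. (6) gives

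$$
\Omega\le H\,(H+1)^{2m+1}\,(2m+2)^{4m+4}\,(8/3)^{2m+2}\,Z_m\le e^{Cm^2}Z_m . \qquad ∎
$$

Summing over all initial histories costs at most a further factor $H$, and so does not change the growth rate.

One might hope to reduce the number of states by grouping microstates, or by choosing altogether different variables. A *hidden Markov model* is a finite Markov chain that emits a symbol, possibly at random, at each transition. The next result applies to every such model, whatever its states mean.

**Theorem 3.** *Suppose that the finite sequences emitted with positive probability by a hidden Markov model are exactly the runs from $k_*$. Then the model has at least $Z_m/2\ge W^H/2$ states. There is such a model with $\Omega$ states.*

*Proof.* The chain on available microstates, with a fair coin at odd occurrences, gives the second statement.

For each available microstate $(\vec a,k_*)$, choose a run $u_a$ that ends in it. Continue this run as follows. At even occurrences of a history, obey PTD. At odd occurrences, repeat the side that followed the previous occurrence of that history, choosing arbitrarily if there was none. By (i), every history occurs infinitely often. Let $w_a$ be an initial part of the continuation in which every history is followed by a side at least three times. Within $w_a$, every history then has two consecutive occurrences followed by the same side.

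Suppose that $u_{a'}w_a$ is also a run. The same histories are visited during $w_a$ in both cases. Two consecutive occurrences followed by the same side must be an even one and then an odd one. This fixes the parity of the number of occurrences before $w_a$, so $|a'(v)|=|a(v)|$ for every $v$. When this value is 1, the first side that follows $v$ in $w_a$ fixes the sign. Hence $\vec a'=\vec a$.

For each $\vec a$, take a path of the model that has positive probability and emits $u_aw_a$. Let $q_a$ be its state just after $u_a$. If $q_a=q_{a'}$, we can splice the two paths to emit $u_{a'}w_a$, and so $\vec a'=\vec a$. The states $q_a$ are therefore distinct, and Theorem 1 gives at least $Z_m/2$ of them. ∎

This argument uses only which sequences are possible. By the Proposition it therefore applies to the original game for large $N$, where the two outcomes at an odd occurrence need not be equally likely. For that game the available microstates themselves form a Markov chain, so $\Omega$ states suffice.

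The situation is different when the histories are drawn independently and uniformly, as proposed by Cavagna [10]. Under PTD with fair coins, all $3^HH$ microstates then occur. However, the two numbers of histories with $a=1$ and with $a=-1$ form a Markov chain that generates the minority sides. That chain has only $(H+1)(H+2)/2$ states.

## IV. Conclusions

With real histories, zero initial scores and strict PTD, the base 3 in the count of Caridi and Ceva can be lowered to the ice constant $W$. No exact hidden Markov description of the minority sides can lower it further. For large $m$, less than a fraction $0.522^H$ of their ensemble can ever be visited. Compared with random histories, real histories give exponentially fewer microstates, yet require exponentially more states in an exact model.

We have not found a closed form for $W$. Equation (2) does show that it exceeds Pauling's estimate $3/2$ [8]. Our results concern which microstates occur, and do not give the frequencies with which they are visited. Their application to the original game takes $N\to\infty$ at fixed $m$.

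## Appendix

For a graph $G$ with four half-edges at each vertex, let $Z(G)$ be its number of ice orientations. Thus $Z(B_m)=Z_m$.

**Strands.** We use a standard expansion [11]. A *pairing* at a vertex is one of the three ways of splitting its half-edges into two pairs. It is *compatible* with an orientation if each pair has one arrow in and one out. A vertex that obeys the ice rule has exactly two compatible pairings, and any other vertex has none.

A choice $P$ of pairings at all vertices outside $S$ joins the edges into $c(P)$ closed strands and $2|S|$ open ones. Each strand has two compatible orientations. Therefore

$$
Z_m(S)=2^{-(H-|S|)}\sum_P2^{c(P)+2|S|}. \tag{A1}
$$

Each $P$ extends to all vertices in $3^{|S|}$ ways, and its closed strands survive. Applying Eq. (A1) to the empty set gives

$$
Z_m\ge2^{-H}3^{|S|}\sum_P2^{c(P)}=(3/8)^{|S|}Z_m(S),
$$

which is Eq. (6).

**The lower bound on $W$.** For $S=\emptyset$, Eq. (A1) reads $Z_m=(3/2)^H\langle2^{c}\rangle$, where the average is over independent uniform pairings. Short cycles are known to raise the entropy above Pauling's value [12, Remark 4.2], and here the gain can be made explicit.

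For each of the $H/2$ words $w$ of length $m-1$, consider the *block* of four edges $0w0,\,0w1,\,1w0,\,1w1$. Let $I_w$ be the indicator of the event that, at each of the vertices $0w,1w,w0,w1$, the two half-edges that enter in $B_m$ are paired together. When $I_w=1$ the block is a closed strand, so $2^c\ge\prod_w(1+I_w)$. Any $r$ of these events occur together with probability at least $3^{-4r}$. Expanding the product,

$$
Z_m\ge(3/2)^H(1+1/81)^{H/2}=(\sqrt{82}/6)^H .
$$

**Double covers.** Csikvári and Imolay [13] showed that if $G'$ is a two-sheeted cover of $G$, then

$$
Z(G')\le Z(G)^2 . \tag{A2}
$$

We include a short proof, which allows loops. Label the two vertices above each vertex of $G$ as first and second. For an orientation of $G'$, let $K$ be the set of edges of $G$ whose two lifts project to opposite directions.

Above a given vertex, the net outflows have the form $x+y$ and $x-y$, where $x$ comes from edges outside $K$ and $y$ from edges in $K$. The ice rule holds exactly when $x=y=0$ everywhere. The condition $x=0$ does not depend on the cover, and forces $K$ to have even degrees.

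Give each half-edge of $K$ a sign recording its direction at the first vertex. The condition $y=0$ says that these signs sum to zero at each vertex. The two signs of an edge are opposite if its lifts join equally labelled vertices, and equal otherwise. Expand the number of such signings over pairings, as in Eq. (A1). Each closed strand contributes 2 or 0, and it always contributes 2 when $G'$ consists of two disjoint copies of $G$. Summing over $K$ and the directions outside $K$ proves Eq. (A2).

Lempel's map [14] replaces a word by the sums modulo 2 of its adjacent symbols. It makes $B_{m+1}$ a two-sheeted cover of $B_m$, so $Z_{m+1}\le Z_m^2$.

**The infinite graph.** Let $B_{m,L}$ have vertices $(v,i)$, with $i$ an integer modulo $L$, and an edge $(v,i)\to(v',i+1)$ for each edge $v\to v'$ of $B_m$. Thus $B_{m,1}=B_m$. For fixed $L$ and $m\to\infty$, these graphs converge locally (in the sense of Benjamini and Schramm) to the Diestel–Leader graph $DL(2,2)$. This is a Cayley graph of the lamplighter group $\mathbb Z_2\wr\mathbb Z$; see Ref. [15].

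The reason is as follows. A walk of at most $r$ steps from $v$, ignoring directions, shifts the central $m-2r$ symbols of $v$ and rewrites only symbols outside them. The shift can be read from the resulting word unless the central part has a period at most $2r$. That happens for a vanishing fraction of the vertices. Around every other vertex, the nearby vertices are described by the shift and the two outer words, independently of $v$, $m$ and $L$.

We use the following theorem of Bencs, Borbényi and Csikvári [12, Theorem 1.3]: along any locally convergent sequence of graphs with bounded, even degrees, the logarithm of the number of Eulerian orientations, divided by the number of vertices, converges. Loops and multiple edges cause no difficulty, since subdividing every edge twice preserves both the count and local convergence.

Interleaving two sequences shows that the limit depends only on the limiting graph. This identifies $\ln W$ as the residual entropy of ice on $DL(2,2)$. Lempel's map also makes $B_{m+1,L}$ a double cover of $B_{m,L}$. By Eq. (A2), for every $L$,

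$$
W=\lim_{m\to\infty}Z(B_{m,L})^{1/(HL)}\le Z(B_{2,L})^{1/(4L)} . \tag{A3}
$$

**The upper bound on $W$.** Given a balanced set in $B_{2,L}$, assign to each vertex the spin $-,0,+$ according as 0, 1 or 2 edges of the set leave it. A block joins two vertices of one layer to two vertices of the next. The number of ways to choose its edges is the number of $2\times2$ matrices of zeros and ones with the prescribed row and column sums.

This defines a symmetric matrix $M$ on pairs of spins, which conserves their sum. For sum $\pm2$ it is the number 1. For sum $\pm1$ it is the $2\times2$ matrix of ones. For sum 0, in the basis $(+-),(00),(-+)$, it is

$$
\begin{pmatrix}0&1&0\\1&2&1\\0&1&0\end{pmatrix}.
$$

The corresponding norms are $1$, $2$ and $1+\sqrt3$.

The four vertices of a layer can be split into two pairs in three ways:

- split 1 is $\{00,10\},\{01,11\}$;
- split 2 is $\{00,01\},\{10,11\}$;
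- split 3 is $\{00,11\},\{01,10\}$.

The two blocks go from the pairs of split 1 to the pairs of split 2 in the next layer. Hence $Z(B_{2,L})=\mathrm{tr}\,T^L$, where the $81\times81$ matrix $T$ is $M\otimes M$ with rows grouped by split 1 and columns by split 2. It conserves the total spin. If the total is not zero, one of the two pairs has nonzero sum, so the norm of $T$ in that sector is at most $2(1+\sqrt3)<6$.

The 19 configurations of total spin zero are of the following types. In $O$ all spins vanish. In $P_i$, one pair of split $i$ carries $+$ and $-$, and the other carries zeros. In $Q_i$, one pair of split $i$ carries $++$ and the other $--$. The table gives the transitions, counted with their weights, and their effect on a positive function $\psi$.

| Type | Transitions | $\psi$ | $T\psi$ |
|---|---|---|---|
| $O$ | $4O+8P_2+2Q_1+2Q_3$ | 180 | 1078 |
| $P_1$ | $2O+2P_2$ | 72 | 432 |
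| $P_2,\ P_3$ | $2P_1+2P_3$ | 36 | 216 |
| $Q_1$ | $Q_2$ | 5 | 30 |
| $Q_2,\ Q_3$ | $O$ | 30 | 180 |

In every row $T\psi\le6\psi$. Since $T$ has nonnegative entries, its spectral radius in this sector is also at most 6. Thus $Z(B_{2,L})\le81\cdot6^L$. Letting $L\to\infty$ in Eq. (A3) gives $W\le6^{1/4}$, which completes the proof of Eq. (2).
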